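# Sharp Integrability Thresholds for the Fokker–Planck Transformation with State-Dependent Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fokker–Planck transformation replaces a stopped diffusion by a deterministic flow with velocity $v=b-\frac12\nabla\log\rho$, where $\rho$ is the density of the surviving mass. We determine how integrable this velocity can be. Consider a diffusion in $\mathbb R^n$ with unit noise, smooth bounded drift and a positive, regular initial density. It is stopped at a finite horizon $T$, or earlier on hitting an arbitrary closed set contained in $(0,T]\times\mathbb R^n$. The action $\iint|v|^p\rho$ is always finite for $p<2$. If it is finite for some $p\in[2,3)$, the law of the stopping time is carried by a set of zero $n(3-p)/2$-dimensional Hausdorff measure. If it is finite for $p=3$, the stopping time is deterministic. Both thresholds are sharp. For Brownian motion with standard Gaussian initial law, we realize with finite action every stopping law that has an atom at $T$ and compact support in $(0,T]$ of upper box dimension below $n(3-p)/2$. For this process, a stopping law that is not singular is compatible with finite kinetic energy if and only if $n\ge3$.

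## §1. Introduction

A population of diffusing agents can be described by a deterministic flow, at the price of adding a score term to the drift. Selim, Ganguly, Pakniyat and Tsiotras [SGPT26] use this *Fokker–Planck transformation* to derive optimality conditions for control problems with either a common stopping time or a state-dependent one. Their condition (61) asks that the velocity $v$ have finite $p$-action, $\iint|v|^p\rho<\infty$, for some $p>1$.

It is natural to want more. The Otto calculus behind their variations is built on $p=2$, and larger $p$ would give better control of the characteristics. A smooth absorbing wall makes the $2$-action diverge logarithmically. However, a designer who only needs a prescribed law for the stopping time has many other boundaries and feedback laws to choose from. We determine how large $p$ can be made. The answer depends on the dimension of the state and on the Hausdorff dimension of the stopping law.

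**On existing literature:** The score-corrected flow is the probability flow of [MRO20, SSK+21]. Cont studies its well-posedness for free and reflected diffusions [Con26a, Con26b], where no mass is lost. The exponent $2$ is familiar at regular boundaries. For example, Ishitani [Ish26] proves that the drift of a conditioned diffusion is integrable to every power below $2$, under a Lipschitz graph condition at boundary endpoints. Polar sets and singular exit laws for the heat equation are studied in [TW85, KW80]. We know of no earlier result that constrains the stopping law through the integrability of the score for arbitrary closed sets.

Several older ideas enter our arguments. When the stopping set is a single slice $\{t_0\}\times E$, our rigidity theorem reduces to the constancy of integer-valued $W^{1/3,3}$ functions [BBM00, Bre02]. The subdivision of a translation into short steps comes from that subject. The dimension bound resembles Sard's theorem, and our examples resemble Whitney's [Whi35].

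The closest construction is due to Antunović, Peres and Vermesi [APV11], who use Hilbert curves and nested cubes to make Brownian motion with drift space-filling. Our Lemma B.2 is a quantitative argument of that kind, uniform over all monotone time parametrizations. Realizing a stopping law with no constraint on the action is the inverse first-passage problem [Anu80, EJ16], and we use Anulova's strategy of discretization and compactness.

### Contributions

**(C-a) Rigidity at $p=3$:** Finite $3$-action forces a common stopping time (Theorem 4.4).

**(C-b) A dimension bound for $2\le p<3$:** Finite $p$-action confines the stopping time to a set of zero $\mathcal H^{n(3-p)/2}$ measure (Theorem 4.6). If mass is absorbed where the Dirichlet condition holds continuously, the action is finite exactly for $p<2$ (Corollary 4.7).

**(C-c) Matching examples:** For Brownian motion with standard Gaussian initial law, we solve the inverse first-passage problem with finite $p$-action (Theorem 4.8). The target is any law with an atom at $T$ and compact support in $(0,T]$ of upper box dimension below $n(3-p)/2$. Consequently, for this process, the critical exponent for $d$-dimensional stopping laws is $\max\{2,\,3-2d/n\}$, and it is not attained (Corollary 4.9).

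**Summary of assumptions:** The horizon is finite and the diffusion matrix is the identity. Assumption 2.1 requires a smooth bounded closed-loop drift, and a positive, bounded, continuous initial density with finite second moment. The stopping set is closed and does not meet the initial time. No regularity of its boundary is assumed.

We collect background in §2 and state the problem in §3. The results are in §4, and the construction is carried out in Appendix B.

## §2. Some preliminaries and background

### Notation

We write $B(x,r)$ for an open ball, $\mathcal H^d$ for Hausdorff measure on the time axis, and $a\wedge b=\min\{a,b\}$. Gradients are spatial, and $f_t=f(t,\cdot)$. A double integral without limits is over $(0,T)\times\mathbb R^n$. Constants $C$ may change from line to line. They may depend on the fixed data, but never on the small time scale $\delta$.

### §2.1. Background Theory

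Fix $T>0$ and a feedback law, and consider the closed-loop system
$$dX_t=b(t,X_t)\,dt+dW_t,\qquad X_0\sim\rho_0(x)\,dx. \tag{1}$$

**Assumption 2.1** (Regularity of the data). The drift $b$ is smooth, and it is bounded together with each of its derivatives. The density $\rho_0$ is continuous, bounded and strictly positive, with finite second moment.

This assumption is in force throughout. Let $\mathbb W$ be Wiener measure on paths starting at $0$. By Girsanov's theorem, $(X_0,X-X_0)$ has density
$$Z(x,w)=\rho_0(x)\exp\Big(\int_0^Tb(t,x+w_t)\cdot dw_t-\tfrac12\int_0^T|b(t,x+w_t)|^2dt\Big)$$
with respect to $dx\otimes\mathbb W$. Since $b$ is Lipschitz, Kolmogorov's criterion gives a version of $Z$ that is positive and continuous in $x$ for every $w$. Continuity of translations in $L^1$ gives
$$d_{\rm TV}\big({\rm Law}(X+y),{\rm Law}(X)\big)\to0\qquad\text{as }y\to0. \tag{2}$$

Besides standard stochastic calculus and parabolic regularity, we use two results.

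**(R-a) Density theorem** [Mat95, Theorem 6.9]. Let $\nu$ be a finite Borel measure on $\mathbb R$ and let $d>0$. The set of $t$ with $\limsup_{\delta\to0}\delta^{-d}\nu([t-\delta,t+\delta])=\infty$ is $\mathcal H^d$-null.

**(R-b) Gradient estimate** [SZ06, Theorem 1.1]. If $0<f\le G$ solves $\partial_tf=\frac12\Delta f$ on $[t-r^2,t]\times B(x,r)$, then
$$|\nabla\log f(t,x)|\le\frac{C_n}{r}\Big(1+\log\frac{G}{f(t,x)}\Big).$$
The case $n=1$ follows by adding a dummy variable.

## §3. The central problem

### §3.1. Problem Formulation

A *stopping set* is a closed subset $K$ of $\mathbb R^{1+n}$ contained in $(0,T]\times\mathbb R^n$. For a continuous path $\gamma$, put
$$\tau(\gamma)=T\wedge\inf\{t\ge 0:(t,\gamma_t)\in K\}.$$
We write $\tau=\tau(X)$ and call its law $\nu$ the *stopping law*. Each such rule belongs to the boundary class $\mathcal G$ of [SGPT26], with $g=-\operatorname{dist}(\cdot,K\cup\{t\ge T\})$.

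The continuation region is $D=((0,T)\times\mathbb R^n)\setminus K$. For $t<T$, the *alive density* $\rho_t$ is the density of $\mathbb P(X_t\in\cdot\,,\ \tau>t)$. On $\{\rho>0\}$ define
$$v=b-\tfrac12\nabla\log\rho,\qquad e_p=|\nabla\log\rho|^p\rho,$$
and set both to zero elsewhere. For $p\ge1$, the *$p$-action* is
$$\mathcal A_p(K)=\iint|v|^p\rho\,dx\,dt .$$
Since $b$ is bounded, $\mathcal A_p(K)$ is finite if and only if $e_p$ is integrable. Finiteness for one exponent implies finiteness for all smaller ones.

> **Problem (P):** Given $p$, which stopping laws can be produced by a stopping set with $\mathcal A_p(K)<\infty$?

### §3.2. Sub-probability Densities

Fix $0<t<T$ and $x\in\mathbb R^n$. Let $\beta$ be a Brownian motion, and define the backward path and its Jacobian by
$$Y_u=x-\int_0^ub(t-r,Y_r)\,dr+\beta_u,\qquad J_u=\det D_xY_u=\exp\Big(-\int_0^u\operatorname{div}b(t-r,Y_r)\,dr\Big).$$
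The quantities $J$, $1/J$, $D_xY$ and $\nabla_x\log J$ are bounded by deterministic constants. Let $\zeta$ be the first $u\in[0,t]$ with $(t-u,Y_u)\in K$, or $\infty$ if there is none. Since $K$ misses the initial time, $\zeta\neq t$.

If $\beta_u=W_{t-u}-W_t$, then $x\mapsto Y_t$ inverts the flow of (1). A change of variables therefore gives the following version of the alive density, which we use throughout:
$$\rho(t,x)=\mathbb E\big[\rho_0(Y_t)J_t;\ \zeta=\infty\big]. \tag{3}$$
This function is bounded and vanishes on $K$. By the strong Markov property and interior parabolic regularity, it is smooth in $D$ and solves $\partial_t\rho=\frac12\Delta\rho-\operatorname{div}(b\rho)$ there.

The next lemma replaces the Dirichlet condition when $K$ is rough.

**Lemma 3.1** (Backward martingale). *Let $(t,x)\in D$. Then*
$$M_u=\rho(t-u,Y_u)\,J_u\,\mathbf 1_{\{u<\zeta\}},\qquad 0\le u<t,$$
*is a continuous martingale. In particular, $\rho(t-u,Y_u)\to0$ as $u\uparrow\zeta$, almost surely on $\{\zeta<t\}$. Before $\zeta$, we have $dM_u=J_u\nabla\rho(t-u,Y_u)\cdot d\beta_u$.*

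*Proof.* By the Markov property, $M_u$ is the conditional expectation of the random variable in (3) given $\beta$ up to time $u$. A martingale in a Brownian filtration has a continuous modification. Since $M$ is right-continuous, it is indistinguishable from that modification. The last assertion is Itô's formula in $D$. ∎

We let $X$ keep running after $\tau$. For $\delta<t<T$, the *recently stopped density* $q^\delta_t$ is the density of $\mathbb P(X_t\in\cdot\,,\ t-\delta<\tau\le t)$. The same change of variables gives
$$\begin{aligned}q^\delta(t,x)&=\mathbb E\big[\rho(t-\delta,Y_\delta)J_\delta;\ \zeta\le\delta\big],\\ (\rho+q^\delta)(t,x)&=\mathbb E\big[\rho(t-\delta,Y_\delta)J_\delta\big].\end{aligned} \tag{4}$$

## §4. Main results

### §4.1. Exponents below Two

In this range, a standard energy estimate shows that Problem (P) imposes no restriction on $K$.

**Proposition 4.1.** *For every stopping set, $\rho\in L^2(0,T;H^1(\mathbb R^n))$ and $\mathcal A_p(K)<\infty$ for $1\le p<2$.*

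*Proof.* Let $\phi$ be a Gaussian mollifier, and put $f=\phi*\rho$ and $j=\phi*(b\rho)$. Then $|j|\le\|b\|_\infty f$. By Itô's formula,
$$f_t(x)=f_0(x)+\int_0^t\big(\tfrac12\Delta f-\operatorname{div}j\big)(u,x)\,du-\mathbb E[\phi(x-X_\tau);\ \tau\le t].$$
The last expectation is nondecreasing in $t$. Hence, for $0<\varepsilon\le1$,
$$0\le f_t^{1+\varepsilon}\le f_0^{1+\varepsilon}+(1+\varepsilon)\int_0^tf^\varepsilon\big(\tfrac12\Delta f-\operatorname{div}j\big)\,du .$$
Integration by parts in $x$ and Young's inequality give
$$\frac\varepsilon4\iint f^{\varepsilon-1}|\nabla f|^2\le\int\rho_0^{1+\varepsilon}+\varepsilon\|b\|_\infty^2\iint\rho^{1+\varepsilon}.$$
Removing the mollifier shows that $\rho^{(1+\varepsilon)/2}\in L^2(0,T;H^1)$. The choice $\varepsilon=1$ is the first claim. For the second, Hölder's inequality gives
$$\iint e_p\le\Big(\iint_{\{\rho>0\}}\rho^{\varepsilon-1}|\nabla\rho|^2\Big)^{p/2}\Big(\iint\rho^{\,1-\varepsilon p/(2-p)}\Big)^{1-p/2}.$$
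The last integral is finite for small $\varepsilon$, because the second moments of $\rho_t$ are bounded. ∎

Put $\psi=\rho^{1/p}$ and suppose that $\mathcal A_p(K)<\infty$. Apply the Sobolev chain rule to $(\rho_t+\varepsilon)^{1/p}-\varepsilon^{1/p}$ and let $\varepsilon\to0$. Since $\nabla\rho_t=0$ a.e. on $\{\rho_t=0\}$, we obtain
$$\psi_t\in W^{1,p}(\mathbb R^n),\qquad|\nabla\psi_t|^p=p^{-p}e_p(t,\cdot)\qquad\text{for a.e. }t. \tag{5}$$

### §4.2. Separation of Alive and Stopped Mass

The central estimate says that, when the action is finite, a particle that has just been stopped rarely has surviving neighbors.

**Lemma 4.2** (Overlap estimate). *If $p\ge2$ and $\mathcal A_p(K)<\infty$, then, as $\delta\to0$,*
$$\sup_{|h|\le\sqrt\delta}\ \int_\delta^T\!\!\int q^\delta(t,x)\wedge\rho(t,x+h)\,dx\,dt=o(\delta^{p/2}). \tag{6}$$

*Proof.* We first prove a pointwise bound. Fix $t>\delta$ and $x$ with $\rho(t,x)>0$. Let $\sigma$ be the first time at which $|M_u-M_0|=M_0/2$, and put $\pi=\mathbb P(\sigma\le\delta)$. By Lemma 3.1, $\sigma\wedge\delta<\zeta$ almost surely, and $\mathbb P(\zeta\le\delta)\le\pi$. The Burkholder–Davis–Gundy and Hölder inequalities give
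$$(M_0/2)^p\,\pi\le C\delta^{p/2-1}\,\mathbb E\int_0^{\sigma\wedge\delta}M_u^p\,|\nabla\log\rho|^p(t-u,Y_u)\,du .$$
Before $\sigma$ we have $M_u^p\le CM_0^{p-1}\rho(t-u,Y_u)$. Since $M_0=\rho(t,x)$, it follows that
$$\rho(t,x)\,\pi\le C\delta^{p/2-1}\,\mathbb E\int_0^\delta e_p(t-u,Y_u)\,du. \tag{7}$$

If $\pi\ge\frac12$, then $q^\delta\wedge\rho\le2\rho\pi$ at $(t,x)$. If $\pi<\frac12$, take an independent copy $(\beta',Y',\sigma')$. On $\{\sigma'>\delta\}$ we have $\rho(t-\delta,Y'_\delta)\le C\rho(t,x)$. By (4) and independence,
$$\begin{aligned}q^\delta(t,x)&\le2\,\mathbb E\big[\rho(t-\delta,Y_\delta)J_\delta;\ \zeta\le\delta,\ \sigma'>\delta\big]\\&\le C\rho(t,x)\,\pi+C\,\mathbb E|\psi_{t-\delta}(Y_\delta)-\psi_{t-\delta}(Y'_\delta)|^p .\end{aligned}$$
Also, $\rho(t,x+h)\le C\rho(t,x)+C|\psi_t(x+h)-\psi_t(x)|^p$. Combining these bounds with (7),
$$\begin{aligned}q^\delta(t,x)\wedge\rho(t,x+h)\le C\,\mathbb E\Big[&\delta^{p/2-1}\int_0^\delta e_p(t-u,Y_u)\,du\\&+|\psi_{t-\delta}(Y_\delta)-\psi_{t-\delta}(Y'_\delta)|^p+|\psi_t(x+h)-\psi_t(x)|^p\Big].\end{aligned} \tag{8}$$
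The last term shows that (8) also holds when $\rho(t,x)=0$.

We now integrate (8) near $K$. Let $K_\varepsilon$ be the closed $\varepsilon$-neighborhood of $K$, and let $m(\varepsilon)=\iint\mathbf 1_{K_\varepsilon}e_p$. The function $m$ is bounded. Since $K$ is closed and $e_p=0$ on $K$, we have $m(\varepsilon)\to0$ as $\varepsilon\to0$.

Use the same $\beta,\beta'$ for all $(t,x)$, and put
$$\ell=\sqrt\delta+\sup_{u\le\delta}\big(|\beta_u|+|\beta'_u|\big).$$
Consider the maps $x\mapsto Y_u$ and $x\mapsto Y'_u$ with $u\le\delta$, and their convex combinations. For small $\delta$, each moves points by at most $C\ell$ and has derivative within $\frac12$ of the identity. Each is therefore a diffeomorphism with Jacobian at least $2^{-n}$.

Write the two differences in (8) as integrals of $\nabla\psi$ along segments, which is justified by (5) and smooth approximation. After changing variables, the integral of (8) over $K_\varepsilon\cap\{\delta<t<T\}$ is at most
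$$C\,\mathbb E\big[\ell^p\,m(\varepsilon+C\ell)\big].$$
The law of $\ell/\sqrt\delta$ does not depend on $\delta$ and has all moments. This bound is therefore at most $C\delta^{p/2}(m(2\varepsilon)+o(1))$.

It remains to treat the complement of $K_\varepsilon$. If $t-\delta<\tau\le t<T$ and $(t,X_t)\notin K_\varepsilon$, then $X$ oscillates by at least $\varepsilon-\delta$ on $[t-\delta,t]$. Hence the integral of $q^\delta$ off $K_\varepsilon$ is $O(e^{-c\varepsilon^2/\delta})$. Dividing by $\delta^{p/2}$ and letting $\delta\to0$, then $\varepsilon\to0$, proves (6). ∎

The overlap estimate makes the stopping time insensitive to translations of the whole path.

**Proposition 4.3.** *Let $2\le p\le3$, $\mathcal A_p(K)<\infty$ and $\Lambda\ge1$. Then*
$$\lim_{\delta\to0}\ \sup_{|y|\le\Lambda\delta^{(3-p)/2}}\ \mathbb E\Big[1\wedge\frac{|\tau(X+y)-\tau(X)|}{\delta}\Big]=0. \tag{9}$$

*Proof.* Write $\tau_x=\tau(x+w)$. Fix $R\ge\Lambda$ and $c\in(0,1)$. Let $\Omega$ be the set of $w$ such that $Z(x,w)\ge c$ and $\tau_x\ge c$ for all $|x|\le2R$. The function $Z(\cdot,w)$ is positive and continuous, and $\{0\}\times\overline{B(0,2R)}$ has positive distance from $K$. Hence $\Omega$ increases to the whole path space as $c\downarrow0$.

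Let $\delta<c$ and $|h|\le\sqrt\delta$. Let $\lambda$ be the restriction of $dx\otimes\mathbb W$ to $\{|x|\le2R,\ |x+h|\le2R\}\times\Omega$. The images of $\lambda$ under $x+w$ and under $x+h+w$ are both at most $c^{-1}{\rm Law}(X)$.

For $\delta<t<T$, restrict $\lambda$ further to the event $\{t-\delta<\tau_x\le t<\tau_{x+h}\}$. Under this measure, the density of $x+w_t$ is at most $c^{-1}q^\delta_t$. It is also at most $c^{-1}\rho_t(\cdot+h)$. Thus
$$\lambda(t-\delta<\tau_x\le t<\tau_{x+h})\le c^{-1}\int q^\delta(t,z)\wedge\rho(t,z+h)\,dz .$$
Since $\tau_x>\delta$, the integral of the left side over $t\in(\delta,T)$ equals $\int(\tau_{x+h}-\tau_x)_+\wedge\delta\,d\lambda$. Apply Lemma 4.2, and repeat the argument with $(x,h)$ replaced by $(x+h,-h)$. This gives
$$\int|\tau_{x+h}-\tau_x|\wedge\delta\ d\lambda=o(\delta^{p/2}),\qquad\text{uniformly in }|h|\le\sqrt\delta. \tag{10}$$

A vector $y$ as in (9) is a sum of $k=\lceil\Lambda\delta^{1-p/2}\rceil$ equal steps of length at most $\sqrt\delta$. Since $|t-t'|\wedge\delta$ is a metric, (10) yields
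$$\int_{B(0,R)\times\Omega}|\tau_{x+y}-\tau_x|\wedge\delta\ dx\,d\mathbb W\le k\cdot o(\delta^{p/2})=o(\delta).$$
So $1\wedge(|\tau_{x+y}-\tau_x|/\delta)$ tends to zero in $L^1(dx\otimes\mathbb W)$ on $B(0,R)\times\Omega$, uniformly in $y$. This function is bounded and $Z$ is integrable, so the same holds with the weight $Z$. The complement of $B(0,R)\times\Omega$ has arbitrarily small probability when $R$ is large and $c$ is small. ∎

### §4.3. Rigidity of Common Stopping

**Theorem 4.4** (Finite $3$-action forces common stopping). *Let Assumption 2.1 hold and let $K$ be a stopping set. If $\mathcal A_3(K)<\infty$, then $\tau$ is almost surely constant.*

*Proof.* For $p=3$, the range of $y$ in (9) does not shrink with $\delta$. Hence $\tau(X+y)=\tau(X)$ almost surely, for every $y$. Since $Z>0$, Fubini's theorem gives a measurable function $\vartheta$ with $\tau(x+w)=\vartheta(w)$ for a.e. $(x,w)$.

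Let $0<t<T$ satisfy $\mathbb P(\tau>t)>0$, so that $\mathbb W(\vartheta>t)>0$. For each $u\le t$ and a.e. $z\in B(0,R)$,
$$\rho(u,z)=\int_{\{\vartheta>u\}}Z(z-w_u,w)\,d\mathbb W\ \ge\int_{\{\vartheta>t\}}\ \min_{|x|\le R+\|w\|_\infty}Z(x,w)\,d\mathbb W=:c_R>0 .$$
In particular, $(t,x)\in D$ for a.e. $x$. By continuity in $D$, the bound $\rho\ge c_R$ holds at every point of $D\cap((0,t]\times B(0,R))$.

Along a backward path from $(t,x)\in D$, the density therefore cannot tend to zero as $u\uparrow\zeta<t$. Lemma 3.1 gives $\zeta=\infty$ almost surely. By (3), $\rho_t$ is the density of the unstopped process, so $\mathbb P(\tau>t)=1$. Thus the distribution function of $\tau$ takes only the values $0$ and $1$. ∎

### §4.4. Dimension of the Stopping Law

Let $U$ be uniform on $(0,1)$ and independent of $X$, and put $t^*=\tau+\delta U$. On the event $\{\delta<t^*<T\}$, the pair $(t^*,X_{t^*})$ has density $q^\delta/\delta$. The next lemma shows that finite kinetic energy forces mass to be removed in portions of non-negligible density.

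**Lemma 4.5.** *If $\mathcal A_2(K)<\infty$, then*
$$\eta(c):=\limsup_{\delta\to0}\ \mathbb P\big(\delta<t^*<T,\ q^\delta(t^*,X_{t^*})<c\big)\longrightarrow0\qquad\text{as }c\downarrow0 .$$

*Proof.* Write $c=a^2/2$ with $0<a<1$, and let $L=\log(1/a)$. Choose a smooth concave function $F$ on $[0,\infty)$ with
$$F(0)=0,\qquad F'=1\text{ on }[0,a^2],\qquad F'=0\text{ on }[a,\infty),\qquad z|F''(z)|\le2/L .$$
Considering separately the cases $q^\delta\le\rho$ and $q^\delta>\rho$, we find
$$q^\delta\,\mathbf 1_{\{q^\delta<c\}}\le q^\delta\wedge\rho+F(\rho+q^\delta)-F(\rho). \tag{11}$$

Let $\mathcal I(f)=\int|\nabla f|^2/f$ denote Fisher information, and fix $t$ such that $\rho_{t-\delta}\in H^1$ and $\mathcal I(\rho_{t-\delta})<\infty$. Let $f_u$, for $u\in[t-\delta,t]$, be the evolution of $\rho_{t-\delta}$ without stopping. By (4), $f_t=\rho_t+q^\delta_t$. Differentiating the backward representation of $f_u$ in $x$ and using the Cauchy–Schwarz inequality gives $\mathcal I(f_u)\le C(1+\mathcal I(\rho_{t-\delta}))$. Hence
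$$\frac d{du}\int F(f_u)=\int|F''(f_u)|\big(\tfrac12|\nabla f_u|^2-f_u\,b\cdot\nabla f_u\big)\le\frac CL\big(1+\mathcal I(\rho_{t-\delta})\big).$$
It follows that, for a.e. $t$,
$$\int\big[F(\rho_t+q^\delta_t)-F(\rho_t)\big]\le\int F(\rho_{t-\delta})-\int F(\rho_t)+\frac{C\delta}L\big(1+\mathcal I(\rho_{t-\delta})\big).$$
Integrate over $t\in(\delta,T)$ and divide by $\delta$. The first two terms on the right telescope, and $0\le F(z)\le z\wedge a$. By (11) and Lemma 4.2 with $p=2$,
$$\eta(c)\le\sup_{u<T}\int\rho_u\wedge a\,dx+\frac CL\Big(T+\iint e_2\Big).$$
For every $R$, the supremum is at most $CaR^n+\sup_u\mathbb P(|X_u|\ge R)$. Both terms therefore tend to zero with $a$. ∎

**Theorem 4.6** (Dimension bound). *Let Assumption 2.1 hold, let $2\le p<3$, and put $d_p=n(3-p)/2$. If $K$ is a stopping set with $\mathcal A_p(K)<\infty$, then*
$$\delta^{-d_p}\,\nu([\tau-\delta,\tau+\delta])\longrightarrow\infty\qquad\text{in probability as }\delta\to0. \tag{12}$$
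*Consequently, $\nu$ is carried by an $\mathcal H^{d_p}$-null set.*

*Proof.* Fix $\Lambda\ge1$ and $c>0$, and let $r=\Lambda\delta^{(3-p)/2}$. Since $p<3$, we have $r\to0$. For $|y|\le r$, compare the laws of
$$(X+y,\ \tau(X)+\delta U),\qquad(X+y,\ \tau(X+y)+\delta U),\qquad(X,\ \tau(X)+\delta U).$$
The total variation distance between the first two is at most the expectation in (9). The distance between the last two tends to zero by (2). Thus, uniformly in $|y|\le r$,
$$\mathbb P\big(\delta<t^*<T,\ q^\delta(t^*,X_{t^*}+y)<c\big)\le\eta(c)+o(1).$$

Average over $y\in B(0,r)$ and apply Markov's inequality. Outside an event of probability $2\eta(c)+o(1)$, if $\delta<t^*<T$ then $q^\delta(t^*,\cdot)\ge c$ on at least half of $B(X_{t^*},r)$. In that case, with $\omega_n$ the volume of the unit ball,
$$\nu([\tau-\delta,\tau+\delta])\ge\nu\big((t^*-\delta,t^*]\big)=\int q^\delta(t^*,x)\,dx\ge\tfrac12\,c\,\omega_n\Lambda^n\delta^{d_p}.$$

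Since $\tau>0$, the probability that $\tau<T$ but $t^*\notin(\delta,T)$ tends to zero. Choosing $c$ small by Lemma 4.5, and then $\Lambda$ large, proves (12) on $\{\tau<T\}$. If $\{\tau=T\}$ has positive probability, then $\nu$ has an atom at $T$, and (12) holds on that event too.

Finally, (12) holds almost surely along a subsequence, so (R-a) gives the last assertion. ∎

Assumption 4.7 of [SGPT26] requires a classical solution of the Dirichlet problem. When the boundary value is attained continuously, the range of exponents is as follows.

**Corollary 4.7.** *Suppose that, with positive probability, $\tau<T$ and $\rho$ is continuous at $(\tau,X_\tau)$. Then $\mathcal A_p(K)<\infty$ if and only if $p<2$.*

*Proof.* The density $\rho$ is bounded and vanishes on $K$. On the stated event, (4) therefore gives $q^\delta(t^*,X_{t^*})\to0$. By Fatou's lemma, $\eta(c)$ is at least the probability of this event for every $c>0$. Lemma 4.5 then shows that $\mathcal A_2(K)=\infty$. Proposition 4.1 covers $p<2$. ∎

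### §4.5. Sharpness of the Thresholds

Rough stopping sets can exceed the exponent $2$, throughout the range that Theorems 4.4 and 4.6 leave open.

**Theorem 4.8** (Inverse first passage with finite action). *Let $b=0$, let $\rho_0$ be the standard Gaussian density, and let $2\le p<3$. Let $S\subset(0,T]$ be a compact set that contains $T$ and has upper box dimension less than $n(3-p)/2$. Then every probability measure $\nu$ on $S$ with $\nu(\{T\})>0$ is the stopping law of a stopping set with $\mathcal A_p(K)<\infty$.*

The proof is in Appendix B. When $n\ge3$ and $p<3-2/n$, the dimension condition holds for every $S$.

**Corollary 4.9** (Critical exponents). *Let $b=0$, let $\rho_0$ be standard Gaussian, and let $p\ge1$.*

*(a) There is a stopping set with finite $p$-action and nonconstant $\tau$ if and only if $p<3$.*

*(b) Let $0<d\le1$. There is a stopping set with finite $p$-action whose stopping law is not carried by an $\mathcal H^d$-null set if and only if*
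$$p<\max\Big\{2,\ 3-\frac{2d}{n}\Big\}.$$
*In particular, finite $2$-action is compatible with a nonzero absolutely continuous part of $\nu$ if and only if $n\ge3$.*

*Proof.* Part (a) follows from Theorem 4.4, and from Theorem 4.8 with $S=\{T/2,T\}$.

For (b), put $p_0=\max\{2,3-2d/n\}$. Then $2\le p_0<3$ and $d_{p_0}\le d$, so Theorem 4.6 excludes $p\ge p_0$.

If $p<2$, take $K=[T/2,T]\times\{x_1=0\}$. Its stopping law has a nonzero absolutely continuous part, and Proposition 4.1 applies.

If $2\le p<3-2d/n$, take a self-similar compact set in $[T/3,2T/3]$ of box dimension $d$ and of finite positive $\mathcal H^d$ measure. Apply Theorem 4.8 to the average of its normalized $\mathcal H^d$ measure and the point mass at $T$. ∎

**Remark 4.10.** The obstruction comes from stopping at a boundary. Killing at an independent random time multiplies $\rho$ by a function of $t$ and leaves $v$ unchanged, whatever the law of that time. Note also that the sets of Theorem 4.8 are in general fractal. They lie in the class $\mathcal G$, but we do not claim that they satisfy the smoothness assumptions or the Lipschitz condition (60) of [SGPT26].

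## §5. Conclusion

Under Assumption 2.1 and on a finite horizon, the integrability hypothesis of the Fokker–Planck transformation holds automatically for $p<2$. It cannot be raised to $p=2$ if mass is absorbed at a classical Dirichlet boundary. Rough boundaries can approach the exponent $\max\{2,3-2d/n\}$ for $d$-dimensional stopping laws, and no stopping set or smooth bounded drift attains it. At $p=3$, only common stopping remains. We have not treated merely measurable feedback laws, and we do not know whether the atom at $T$ can be dropped from Theorem 4.8.

## Appendix A. List of Notations

| Symbol | Meaning |
|---|---|
| $K$, $D$ | Stopping set and continuation region |
| $\tau$, $\nu$ | Stopping time and its law |
| $\rho$, $q^\delta$ | Alive density, and density of mass stopped within the last $\delta$ units of time |
| $v$, $\mathcal A_p$, $e_p$ | Transformed velocity, its $p$-action, and the action density of the score |
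| $Y$, $J$, $\zeta$, $M$ | Backward path, its Jacobian, its hitting time, and the backward martingale |
| $\mathbb W$, $Z$ | Wiener measure and Girsanov density |
| $\iota$, $\theta$, $\Gamma_\theta$ | Ordering of space, a sheet, and its closed graph |

## Appendix B. Proof of Theorem 4.8

The stopping set sweeps through space finitely many times in a space-filling order. Step 1 defines the order. Step 2 estimates the chance that a path slips through a sweep, uniformly in the schedule of the sweep. Step 3 deduces that every schedule has finite action. Steps 4 and 5 choose a schedule that produces $\nu$.

Choose $d$ strictly between the upper box dimension of $S$ and $n(3-p)/2$. Then $\frac{p-2}2<\frac12-\frac dn$, so we can fix $\kappa$ and $\alpha$ with
$$\frac{p-2}2<\kappa<\alpha-\frac dn,\qquad\alpha<\frac12 . \tag{B.1}$$
Put $\delta_0=3^{-1/\alpha}$. A *grid of mesh $\delta$* is a partition of $\mathbb R$ into intervals $[a,a+\delta)$. For $\delta\le\delta_0$, at most $C\delta^{-d}$ intervals of any such grid meet $S$.

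Realize $X_t$ as the value at time $1+t$ of a Brownian motion started at $0$, so that $X_t$ is defined for $t\ge-\frac12$. The density of $X_t$ modulo $\mathbb Z^n$ is bounded uniformly in $t\ge-\frac12$.

### Step 1: The ordering of space

For $x\in[0,1)^n$, let $x_{i,k}$ be the $k$-th binary digit of $x_i$, using terminating expansions when there is a choice. Define Lebesgue's interleaving map
$$\iota(x)=\sum_{k\ge1}\sum_{i=1}^nx_{i,k}\,2^{-n(k-1)-i}\in[0,1),$$
and extend it $\mathbb Z^n$-periodically. Call $[j2^{-nk},(j+1)2^{-nk})$ an interval of *level $k$*. Its preimage in $[0,1)^n$ is a dyadic cube of side $2^{-k}$. In particular, $\iota$ maps Lebesgue measure on the unit cube to Lebesgue measure on $[0,1)$.

**Lemma B.1.** *Let $A\subset[0,1)$ be an interval of length $\lambda$, let $E=\iota^{-1}(A)$, and let $0<H\le1$. The set of $x\in[0,1)^n$ for which $B(x,H)$ meets both $E$ and its complement has measure at most*
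$$C\big(H\lambda^{1-1/n}\log(2/H)+H^n\big).$$
*In particular, $\partial E$ is Lebesgue-null.*

*Proof.* Choose $k$ with $H/2<2^{-k}\le H$. Split the union of the level-$k$ intervals contained in $A$ into maximal intervals of levels at most $k$. There are at most $2^{n+1}$ of these at each level. The rest of $A$ is covered by two level-$k$ intervals.

The maximal intervals correspond to at most $C\log(2/H)$ cubes contained in $E$, with sides between $H/2$ and $\lambda^{1/n}$. The $H$-neighborhood of the boundary of each has volume at most $CH\lambda^{1-1/n}$. The $H$-neighborhoods of the two remaining cubes have volume at most $CH^n$. Modulo $\mathbb Z^n$, these neighborhoods cover the set in question. ∎

### Step 2: Hitting a sheet

A *sheet* is a function $\theta=\Theta\circ\iota$, where $\Theta:[0,1)\to S$ is nondecreasing. Let $\Gamma_\theta\subset S\times\mathbb R^n$ be the closure of $\{(\theta(x),x):x\in\mathbb R^n\}$.

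For an interval $I=[a,a+\delta)$ that meets $S$, with $\delta\le\delta_0$, put $B_I=B(X_a,3\delta^\alpha)$. Call $I$ *irregular* for $\theta$ if at least one of the following holds:

- $\sup_{u\in\bar I}|X_u-X_a|>\delta^\alpha$;
- $B_I$ meets both $\theta^{-1}(I)$ and its complement.

Intervals that miss $S$ are never irregular. Call $I$ *bad* if $I$, or some interval obtained from it by repeated halving, is irregular.

**Lemma B.2.** *There is a constant $C_0$ such that the following hold for every sheet $\theta$ and every grid of mesh $\delta\le\delta_0$.*

*(i) The expected number of bad grid intervals is at most $C_0\delta^\kappa$.*

*(ii) If $I$ is not bad and $\theta(x)\in I$ for some $x\in B_I$, then $(t,X_t)\in\Gamma_\theta$ for some $t\in\bar I$.*

*(iii) If no grid interval is bad and $(t,X_t)\in\Gamma_\theta$, then some grid interval $I=[a,a+\delta)$ satisfies $t\in\bar I$ and $\theta(X_a)\in I$.*

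*Proof.* (i) Let $k\le C\delta^{-d}$ be the number of grid intervals meeting $S$. Their preimages under $\Theta$ are disjoint intervals, with lengths $\lambda_I$ of total at most $1$. Hölder's inequality gives $\sum_I\lambda_I^{1-1/n}\le k^{1/n}$.

Use the Gaussian tail bound for the first condition, and Lemma B.1 with $H=3\delta^\alpha$ for the second. The expected number of irregular grid intervals is at most
$$Ck\,e^{-c\delta^{2\alpha-1}}+CHk^{1/n}\log(2/H)+C\big(Hk^{1/n}\big)^n .$$
Since $Hk^{1/n}\le C\delta^{\alpha-d/n}$, this is at most $C\delta^\kappa$ by (B.1). Sum over the meshes $2^{-j}\delta$, using $\kappa>0$.

(ii) Since $I$ is not irregular, $B_I\subset\theta^{-1}(I)$. Let $s$ be the midpoint of $I$. Then $X_s\in B_I$, so $\theta(X_s)$ lies in one of the two halves $I'$ of $I$. This half meets $S$, is not bad, and has $s$ in its closure. Hence $X_s\in B_{I'}$, and $I'$ satisfies the hypothesis of (ii).

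Iterating gives nested intervals whose closures shrink to some $t\in\bar I$. Their midpoints $s_j$ satisfy $(\theta(X_{s_j}),X_{s_j})\to(t,X_t)$. Since $\Gamma_\theta$ is closed, it contains $(t,X_t)$.

(iii) Choose $x_j\to X_t$ with $\theta(x_j)\to t$. Along a subsequence, all $\theta(x_j)$ lie in one grid interval $I$, and $t\in\bar I$. Since $I$ is not irregular, $x_j\in B_I$ for large $j$, and so $B_I\subset\theta^{-1}(I)$. ∎

### Step 3: Finiteness of the action

Let $K=\Gamma_{\theta_0}\cup\dots\cup\Gamma_{\theta_{N-1}}$ for arbitrary sheets $\theta_j$. This is a stopping set, and we show that $\mathcal A_p(K)<\infty$.

For $(t,x)\in D$, let $r(t,x)$ be the largest $r\le\sqrt{\delta_0}$ such that the open cylinder $(t-r^2,t)\times B(x,r)$ misses $K$. Let $\delta\le\delta_0$, and suppose that $t<\tau$ and $r(t,X_t)<\sqrt\delta$. Then there are $j$ and $x'$ with
$$|x'-X_t|<\sqrt\delta,\qquad\theta_j(x')\in I:=[t-\delta,t).$$
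If $I$ were not bad for $\theta_j$, we would have $x'\in B_I$, and Lemma B.2(ii) would give $\tau\le t$. So $I$ is bad for $\theta_j$. Integrating Lemma B.2(i) over the offset of the grid gives
$$\iint\rho\,\mathbf 1_{\{r<\sqrt\delta\}}\le\sum_{j<N}\int_0^T\mathbb P\big([t-\delta,t)\text{ is bad for }\theta_j\big)\,dt\le C_0N\delta^{1+\kappa}.$$
By (B.1), we can choose $p'$ with $p<p'<2+2\kappa$. Then
$$\iint r^{-p'}\rho<\infty. \tag{B.2}$$

Extend $\rho$ to $t\in[-\frac12,0]$ as the density of $X_t$. The extension solves the heat equation off $K$. On $[-\frac12,T)\times B(x,1)$ it is bounded by $G(x)=Ce^{-c|x|^2}$. Apply (R-b) to $\rho+\varepsilon$ on cylinders of radius $r(t,x)/2$ with top time $t'<t$. Letting $t'\uparrow t$ and $\varepsilon\downarrow0$ gives
$$|\nabla\log\rho|\le\frac Cr\Big(1+\log\frac G\rho\Big)\qquad\text{on }\{\rho>0\}.$$
With $k=pp'/(p'-p)$, Hölder's inequality yields
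$$\iint e_p\le C\Big(\iint r^{-p'}\rho\Big)^{p/p'}\Big(\iint\rho\,\big(1+\log(G/\rho)\big)^k\Big)^{1-p/p'}.$$
The first factor is finite by (B.2). The second integrand is at most $CG$, which is integrable. Hence $\mathcal A_p(K)<\infty$.

### Step 4: Finitely supported laws

Put $\nu_T=\nu(\{T\})>0$, and fix an integer $N$ with
$$2T/N\le\delta_0,\qquad C_0(2T/N)^\kappa<\nu_T. \tag{B.3}$$
A *schedule* is a nondecreasing map $\Theta:[0,N)\to S$. It defines sheets $\theta_j(x)=\Theta(j+\iota(x))$ for $0\le j<N$, and the stopping set $K(\Theta)=\bigcup_j\Gamma_{\theta_j}$. By Step 3, it suffices to find a schedule with stopping law $\nu$.

Suppose first that the rest of $\nu$ consists of masses $\nu_i>0$ at times $t_1<\dots<t_k<T$. Set $u_0=0$. Recursively choose $u_i\in(u_{i-1},u_{i-1}+1)$ so that stopping the surviving paths at time $t_i$ on
$$E_i=\{x:\iota(x)\in[u_{i-1},u_i)\ \text{modulo }1\}$$
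removes mass exactly $\nu_i$. This is possible because the removed mass is continuous in $u_i$ and ranges from $0$ to the whole surviving mass, which exceeds $\nu_i$. By Lemma B.1, replacing $E_i$ by its closure does not change these masses. Define
$$\Theta=t_i\ \text{ on }[u_{i-1},u_i),\qquad\Theta=T\ \text{ on }[u_k,\infty).$$

We claim that $u_k<N$. Otherwise, the sheets $\theta_0,\dots,\theta_{N-1}$ take values in $[t_1,t_k]$ and have ordered ranges. The range of some $\theta_j$ then lies in a half-open interval $I$ of length $2T/N$. By Lemma B.2(i), (ii) and (B.3), the path misses $\Gamma_{\theta_j}$ with probability less than $\nu_T$. But $\Gamma_{\theta_j}\subset\bigcup_i\{t_i\}\times\overline{E_i}$, and the path misses this union with probability exactly $\nu_T$. This contradiction proves the claim.

The restriction of $\Theta$ to $[0,N)$ is therefore a schedule with
$$K(\Theta)\cap\{t<T\}=\bigcup_i\{t_i\}\times\overline{E_i},$$
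and its stopping law is $\nu$. Note that $N$ depends on $\nu$ only through $\nu_T$.

### Step 5: General laws

Choose finitely supported laws $\nu^m$ on $S$ that converge weakly to $\nu$ and satisfy $\nu^m(\{T\})=\nu_T$. Step 4 gives schedules $\Theta_m$ on the same interval $[0,N)$. By Helly's selection theorem, we may assume that they converge pointwise. The limit $\Theta_\infty$ is a schedule, because $S$ is closed.

For $m\le\infty$, let $\theta_{m,j}$ and $\tau_m$ be the sheets and the stopping time of $\Theta_m$. Given $\delta\le\delta_0$, choose a grid of mesh $\delta$ whose endpoints avoid the countably many values that $\Theta_\infty$ takes on sets of positive measure. Define
$$\tau_m^\delta=T\wedge\min\big\{a:\ \theta_{m,j}(X_a)\in[a,a+\delta)\text{ for some }j<N\big\},$$
where $[a,a+\delta)$ runs over the grid intervals meeting $S$ and $\min\emptyset=\infty$.

If no grid interval is bad for any $\theta_{m,j}$, then Lemma B.2(ii) and (iii) give $\tau^\delta_m\le\tau_m\le\tau^\delta_m+\delta$. Hence
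$$\mathbb P\big(|\tau_m-\tau_m^\delta|>\delta\big)\le C_0N\delta^\kappa\qquad\text{for all }m\le\infty .$$
Almost surely, none of the finitely many values $\theta_{\infty,j}(X_a)$ is a grid endpoint. Pointwise convergence of the schedules then gives $\tau_m^\delta=\tau_\infty^\delta$ for all large $m$. Therefore
$$\limsup_{m\to\infty}\mathbb P\big(|\tau_m-\tau_\infty|>2\delta\big)\le2C_0N\delta^\kappa .$$
Letting $\delta\to0$ shows that $\tau_m\to\tau_\infty$ in probability. Thus $K(\Theta_\infty)$ has stopping law $\nu$, and its $p$-action is finite by Step 3. ∎
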